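# The Price of Asymmetry in Active Relative Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online relative similarity learning fits a bilinear similarity $x^\top Mx'$ to labeled triplets. For speed, $M$ is usually allowed to be neither positive semi-definite (PSD) nor symmetric, and active variants save labels by skipping some incoming triplets. We ask how many labels these two design choices cost. Consider $K$ tasks in dimension $d$, with integer scores of range $B$. We give an efficient algorithm that, for symmetric matrices, makes no mistakes and requests $K\,d^{O(\log^3B)}$ labels in total, whatever the number of instances or rounds. Its queries are new triplets assembled from instances already seen. No polynomial bound is possible: for $16\le B\le d$, every learner incurs $K\,d^{\Omega(\log B)}$ labels plus mistakes, even for PSD matrices. If either symmetry or the assembly of new triplets is given up, the optimal cost becomes $K(2d/B)^{\Theta(B)}$. At $B=d$, this separates quasi-polynomial from exponential cost.

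## 1 Introduction

In relative similarity learning (RSL), an annotator is shown an anchor and two candidates, and says which candidate is more similar to the anchor. Hao et al. [2017] studied RSL with $K$ tasks and streaming data. Following Chechik et al. [2010], they place no constraint on the similarity matrices. Since triplets far outnumber instances, they also proposed OMTRSL-Active, which decides at random whether to request each incoming label. Their theorems bound the number of mistakes, but not the number of labels.

Those mistake bounds treat symmetric and asymmetric matrices alike, and symmetry only halves the number of parameters. One might therefore expect symmetry to save a constant factor in labels. We show that the saving can be exponential.

The reason is particular to triplets. A triplet compares two entries in one *row* of the table of scores. Under symmetry it also compares two entries in one *column*, although it still cannot compare two arbitrary entries. Our main tool shows that rows and columns together suffice: a bilinear map over a small field with few values in every row and every column has few values overall.

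Table 1 summarizes the results. For $B=d$, the bottom right entry lies between $2^{\Omega(\log^2d)}$ and $2^{O(\log^4d)}$, and the other three are $2^{\Theta(d)}$.

**Table 1:** Optimal worst-case number of labels plus mistakes, divided by $K$, for $16\le B\le d$.

| Matrices | Query the incoming triplet only | Query any triplet of seen instances |
|---|---|---|
| Unconstrained | $(2d/B)^{\Theta(B)}$ | $(2d/B)^{\Theta(B)}$ |
| Symmetric, or PSD | $(2d/B)^{\Theta(B)}$ | between $d^{\Omega(\log B)}$ and $d^{O(\log^3B)}$ |

To our knowledge, this is the first subexponential label bound for triplets on arbitrary data with polynomially bounded integer scores. The accompanying lower bound separates triplets superpolynomially from comparisons of two arbitrary pairs.

Section 2 discusses earlier work. Section 3 presents the algorithm and its analysis. Section 4 proves the remaining entries of Table 1, and Section 5 concludes.

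## 2 Related Work

Our results connect active similarity learning with the theory of comparison queries.

### 2.1 Active Similarity Learning

Hao et al. [2015; 2017] adapted the selective sampling rule of Cesa-Bianchi et al. [2006] to triplets. Their multi-task version shares updates as in [Cavallanti et al., 2010]. Kumar and Dasgupta [2024] learn a Mahalanobis distance approximately from polynomially many triplet queries, but their learner may synthesize the instances. When queries are confined to $n$ given points of unbounded precision, Bressan et al. [2020, Theorem 10] show that $\Omega(n)$ queries can be necessary in any dimension $d\ge3$. A bound independent of $n$ therefore needs a further assumption. Ours is that the scores are bounded integers.

### 2.2 Learning with Comparison Queries

Kane et al. [2017] showed that comparisons give exponential label savings for halfspaces on data of bounded bit complexity. The closest work to ours is the Global Subspace Learning algorithm of Cohen-Addad et al. [2025, Theorem 1.4]. Given unknown integer weights of magnitude at most $W$ on $m$ elements, it sorts any family of subsets by weight with $O(mW\log(mW))$ comparisons. We borrow its idea of maintaining the linear span of observed ties.

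Applied to the matrices $xx'^\top$, these methods compare scores with different anchors, which a triplet cannot do. Applied to each anchor separately, they use a number of labels proportional to the number of instances, which can be $2^d$ for binary features.

Our new ingredients are to track ties modulo small primes and to bound the number of resulting classes (Lemma 1). That lemma uses Razborov's [1987] low-degree test for a zero vector, and the linear independence method as in [Alon et al., 1991]. Hiding one exceptional example is a standard lower bound device for halfspaces [Abboud et al., 1999; Dasgupta, 2004]. The difficulty in Theorem 2 is to hide it from all rows and all columns at once, using small integer scores.

## 3 Tie-Based Relative Similarity Learning (TieRSL)

### 3.1 Problem Setting

Let $d,B\ge2$. Instances lie in $\mathbb Z^d$, and task $k\in[K]$ has an unknown similarity
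$$S^k(x,x')=x^\top M^kx',\qquad M^k\in\mathbb Z^{d\times d}.$$
As in [Hao et al., 2017], the triplet $(x;u,v)$ with anchor $x$ has label $+1$ in task $k$ if $S^k(x,u)\ge S^k(x,v)$, and $-1$ otherwise. Thus the two scores are *tied* exactly when $(x;u,v)$ and $(x;v,u)$ both have label $+1$. The three instances need not be distinct.

In round $t$, the learner receives a triplet $(x_t;x_t^1,x_t^2)$ and a task $k_t$, and must predict the label. Let $\mathcal X_t$ be the set of instances received up to and including round $t$.

A *problem* consists of the matrices and a stream of some length $T$. It has *range* $B$ if each task's scores on $\mathcal X_T\times\mathcal X_T$ lie among $B+1$ consecutive integers. For example, binary features and $|M^k_{ij}|\le W$ give range $2Wd^2$. All problems below have range $B$, and $B$ is known to the learner.

The learner's only feedback is the labels it requests, before or after predicting. We distinguish two kinds of learner, both possibly randomized.

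- A **sampling** learner may request only the label of the incoming triplet. OMTRSL-Active is of this kind.
- A **recombining** learner may request the label of any triplet from $\mathcal X_t$, in any task.

The *cost* is the number of requested labels plus the number of mistakes. Table 1 concerns the best achievable expected cost, in the worst case over problems of all lengths.

### 3.2 Proposed Method

We run one copy of the algorithm per task, so we drop the index $k$. Assume that $M$ is symmetric.

Let $\mathcal P$ be the shortest initial list of primes $2,3,5,\dots$ whose product exceeds $B$. For each $p\in\mathcal P$, we keep a subspace $W_p\subseteq\mathbb F_p^{d\times d}$ of matrices known to be orthogonal to $M$ modulo $p$. Initially
$$W_p=\{Z-Z^\top: Z\in\mathbb F_p^{d\times d}\}.\tag{1}$$
The *signature* of a pair of instances is
$$\sigma(x,u)=(\sigma_p(x,u))_{p\in\mathcal P},\qquad \sigma_p(x,u)=xu^\top+W_p\ \in\ \mathbb F_p^{d\times d}/W_p.\tag{2}$$

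We will see that equal signatures imply equal scores, so a label can be reused for every triplet with the same two signatures. If some anchor has more than $B+1$ signatures, two of them must share a score. The algorithm finds that tie and merges them.

> **Algorithm 1** TieRSL, for one task.
>
> **Input:** the range $B$.
> **Initialize:** $W_p$ as in (1), and an empty table.
> **For** each round $t$ of this task:
>
> 1. **While** there are $x,u_1,\dots,u_{B+2}\in\mathcal X_t$ with all $\sigma(x,u_i)$ distinct:
>    - request the labels of $(x;u_i,u_j)$ for all $i\ne j$, and find a tied pair $i\neq j$;
>    - replace every $W_p$ by the span of $W_p$ and $x(u_i-u_j)^\top$;
>    - empty the table.
> 2. Form the key $(\sigma(x_t,x_t^1),\sigma(x_t,x_t^2))$. If it is not in the table, request the incoming label and store it under this key.
> 3. Predict the label stored under the key.

### 3.3 Three Extensions

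The label bound $K\,d^{O(\log^3B)}$ proved below also covers the following settings.

**Mahalanobis distances.** For symmetric integer $M$, the score
$$-(x-u)^\top M(x-u)=2x^\top Mu-x^\top Mx-u^\top Mu$$
is a symmetric integer bilinear form in the lifted features $(1,x,\mathrm{vec}(xx^\top))$ and $(1,u,\mathrm{vec}(uu^\top))$. If these scores have range $B$, we run Algorithm 1 in dimension $d^2+d+1$. This covers distances of the form used in mtLMNN [Parameswaran and Weinberger, 2010].

**Column queries.** Suppose $M$ is arbitrary, but the annotator will also compare $S(u,x)$ with $S(v,x)$. Start from $W_p=\{0\}$. Run Step 1 also when $B+2$ signatures $\sigma(u_i,x)$ are distinct, adding $(u_i-u_j)x^\top$ for a tie. The proof below uses symmetry only to justify (1) and to bound the number of signatures in a column, so it still applies.

**Real features with integer scores.** Suppose that $n$ real instances, the rows of a matrix $X$, are known in advance. Let $M$ be real and symmetric, and assume only that $S=XMX^\top$ is an integer matrix of range $B$.

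Let the columns of $Z$ be a basis of the lattice $\mathrm{col}(X)\cap\mathbb Z^n$. There are at most $d$ of them. The quotient of $\mathbb Z^n$ by this lattice is torsion-free, so $Z$ has an integer left inverse $Y$. Then $ZYS=S$, and symmetry gives $S=Z(YSY^\top)Z^\top$. The rows of $Z$ depend only on $X$ and serve as integer features.

### 3.4 Theoretical Analysis

**Theorem 1.** *Let $D_p=(p-1)\lceil\log_p(B+1)\rceil$ and $N=\prod_{p\in\mathcal P}\big[(B+1)(d+1)^{D_p}\big]$. On every problem with symmetric matrices, TieRSL makes no mistakes and requests at most*
$$K\,(|\mathcal P|d^2+1)\,\big(N^2+(B+2)^2\big)=K\,d^{O(\log^3B)}$$
*labels. Round $t$ takes time polynomial in $t$, $d$, $B$ and the bit length of the instances.*

Step 1 limits the number of signatures of each single anchor. The following lemma turns this into a limit on all signatures.

**Lemma 1.** *Let $p$ be prime, let $\Phi$ be a bilinear map from $\mathbb F_p^d\times\mathbb F_p^d$ to a finite-dimensional $\mathbb F_p$-space, and let $X\subseteq\mathbb F_p^d$. Suppose that for every $x\in X$, the row $\Phi(x,X)$ and the column $\Phi(X,x)$ each contain at most $L$ values. Then*
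$$|\Phi(X,X)|\le L\,(d+1)^{(p-1)\lceil\log_pL\rceil}.$$

*Proof.* List the values in $\Phi(X,X)$. Pick a value $\phi_1=\Phi(x_1,u_1)$ and cross out all values in the column $\Phi(X,u_1)$. Pick a remaining value $\phi_2=\Phi(x_2,u_2)$, cross out $\Phi(X,u_2)$, and continue until no value remains. This takes $n\ge|\Phi(X,X)|/L$ steps, and by construction
$$\Phi(x_j,u_i)\ne\phi_j\qquad\text{for } i<j.\tag{3}$$

Put $s=\lceil\log_pL\rceil$ and fix $j$. Draw linear functionals $\ell_1,\dots,\ell_s$ on the target space, independently and uniformly. A fixed nonzero vector is annihilated by all of them with probability $p^{-s}\le1/L$. As $u$ ranges over $X$, there are at most $L-1$ nonzero vectors $\Phi(x_j,u)-\phi_j$. By the union bound, we can choose the functionals so that none of these vectors is annihilated by all of them.

For this choice, define
$$P_j(u)=\prod_{c=1}^s\Big(1-\big[\ell_c(\Phi(x_j,u)-\phi_j)\big]^{p-1}\Big).$$
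This is a polynomial of degree at most $(p-1)s$ in the $d$ coordinates of $u$. By Fermat's little theorem, for $u\in X$ it equals $1$ if $\Phi(x_j,u)=\phi_j$, and $0$ otherwise.

Hence $P_j(u_j)=1$, and (3) gives $P_j(u_i)=0$ for $i<j$. So $P_1,\dots,P_n$ are linearly independent. There are at most $(d+1)^{(p-1)s}$ monomials of degree at most $(p-1)s$, which bounds $n$. ∎

**Remark:** For $p=2$ and $L=2^r$, the exponent of $d$ is optimal. Split the coordinates into $r$ equal blocks, let $X$ consist of the vectors with a single $1$ in each block, and let $\Phi$ be the coordinatewise product. Each row and column has at most $2^r$ values, while the diagonal alone has $(d/r)^r$. Small primes matter in the proof: over $\mathbb Q$, isolating one of $L$ collinear values requires degree $L-1$.

*Proof of Theorem 1.* Fix a task.

*Correctness.* The tie sought in Step 1 exists, because $B+2$ scores take at most $B+1$ values. Throughout the run,
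$$\textstyle\sum_{i,j}M_{ij}Z_{ij}\equiv0\pmod p\qquad\text{for all }Z\in W_p.$$
This holds for (1) by symmetry. It is preserved because a tie means $x^\top M(u_i-u_j)=0$.

Two pairs with the same signature therefore have scores congruent modulo $\prod_{p\in\mathcal P}p>B$. The scores differ by at most $B$, so they are equal. Triplets with the same key thus have the same label, and every prediction is correct.

*Labels in Step 1.* The tied pairs have different signatures, so $x(u_i-u_j)^\top\notin W_p$ for some $p$. Each pass of the loop increases $\sum_p\dim W_p$. There are thus at most $|\mathcal P|d^2$ passes in the whole run, each requesting fewer than $(B+2)^2$ labels.

*Labels in Step 2.* The passes divide the run into at most $|\mathcal P|d^2+1$ phases, during each of which $\sigma$ is fixed. Consider a phase with at least one Step 2 request, and let $t$ be the round of its last one.

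At that moment the loop has ended, so $|\sigma(x,\mathcal X_t)|\le B+1$ for every $x\in\mathcal X_t$. By (1), $\sigma(x,u)=\sigma(u,x)$, so the same bound holds for columns. Both bounds pass to each component $\sigma_p$, which is bilinear.

Apply Lemma 1 to each $\sigma_p$, with $X=\mathcal X_t\bmod p$ and $L=B+1$. Multiplying over $p$ gives $|\sigma(\mathcal X_t,\mathcal X_t)|\le N$. The Step 2 requests of this phase have distinct keys, each a pair of these signatures. So there are at most $N^2$ of them. Summing over phases and tasks gives the stated count.

*Asymptotics and time.* Chebyshev's estimate states that $\sum_{p\le z}\ln p\ge cz$ for all $z\ge2$, with an absolute constant $c>0$. So $\mathcal P$ consists of $O(\log B)$ primes, each of size $O(\log B)$. Hence $\sum_pD_p=O(\log^3B)$ and $N=d^{O(\log^3B)}$.

Signatures are computed by Gaussian elimination, and the loop condition is tested by counting the signatures in each row. Since $|\mathcal X_t|\le3t$ and the table has at most $t$ entries, the time bound follows. ∎

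## 4 Comparison with Optimal Learners

We now show that the cost in Theorem 1 cannot be made polynomial, and that both of its resources are needed. Throughout this section, $16\le B\le d$. All the hard problems have binary features.

### 4.1 Hard Families

A *hard family of size $n$* consists of a finite instance set $\mathcal X$, matrices $M_0,\dots,M_n$ of range $B$ on $\mathcal X$, and triplets $\tau_1,\dots,\tau_n$ from $\mathcal X$ with distinct anchors. We require that $M_i$ and $M_0$ disagree on the label of $\tau_j$ exactly when $i=j$.

The family is *silent* if, in addition, $M_i$ and $M_0$ agree on every triplet from $\mathcal X$ whose anchor is not that of $\tau_i$.

The next lemma is a version of the usual trade-off in label-efficient prediction [Cesa-Bianchi et al., 2005].

**Lemma 2.** *Given a hard family of size $n$, every sampling learner has expected cost at least $\frac12\min\{Kn,\lfloor\sqrt T\rfloor\}$ on some problem of length $T$ with matrices from the family. If the family is silent, the same holds for recombining learners, even if they may use all of $\mathcal X$ from the start.*

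*Proof.* Let $h=\min\{Kn,\lfloor\sqrt T\rfloor\}$, and choose $h$ pairs $(k,i)\in[K]\times[n]$. The stream cycles through these pairs, presenting $\tau_i$ in task $k$, so each occurs at least $h$ times. In the null problem, all tasks use $M_0$. In problem $(k,i)$, task $k$ uses $M_i$ instead.

Fix the learner's random bits, and let $C_0$ and $C_{k,i}$ be its costs. In the null run, charge each request and each mistake to the pair, if any, with the same task and anchor. At most $C_0$ pairs are charged.

If $(k,i)$ is uncharged, every request of the null run has the same answer in problem $(k,i)$, so the two runs coincide. The learner then predicts the null label at every occurrence of $(k,i)$, and $C_{k,i}\ge h$. Therefore
$$C_0+\frac1h\sum_{(k,i)}C_{k,i}\ge h.$$
Taking expectations, some problem has expected cost at least $h/2$. ∎

### 4.2 Symmetric Similarities

**Theorem 2.** *Let $r$ be the largest integer with $(r+1)2^{r+2}\le B$. For all $K$ and $T$, every recombining learner has expected cost at least*
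$$\tfrac12\min\{K\,d^{r/2},\lfloor\sqrt T\rfloor\}$$
*on some problem of length $T$ with positive definite matrices. Here $r\ge1$ and $r>\log_2B-\log_2\log_2B-3$.*

*Proof.* The bounds on $r$ follow from $B\ge16$, from $(r+2)2^{r+3}>B$, and from $r+2\le\log_2B$.

Put $m=\lfloor(d-3)/(2r)\rfloor$. Since $d\ge(r+1)2^{r+2}\ge4(r+1)^2$, we have $2r\le\sqrt d-2$. Thus $2r(\sqrt d+1)\le d-3$, and $m\ge\sqrt d$. By Lemma 2, it suffices to construct a silent family of size $m^r$.

*Instances.* Choose $2rm+3$ distinct standard basis vectors, named $f_0,g_0,w$ and $f_{l,c},g_{l,c}$ for $l\in[r]$, $c\in[m]$. The instances are $w$ and, for each word $a\in[m]^r$,
$$x_a=f_0+\sum_{l=1}^r f_{l,a_l},\qquad u_a=g_0+\sum_{l=1}^r g_{l,a_l}.$$
Let $\tau_a=(x_a;u_a,w)$.

*Matrices.* Put $\lambda=2^{r+2}$. All matrices are symmetric. Their diagonal entries are $\lambda$, except that $M(w,w)=(r+1)\lambda$. Up to transposition, their only other nonzero entries are
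$$M(f_0,w)=\lambda-5,\qquad M(f_{l,c},g_{l,c})=\omega_{l,c}.$$
In $M_0$, every $\omega_{l,c}$ equals $2^{l+1}-2$. For $z\in[m]^r$, the matrix $M_z$ raises $\omega_{l,z_l}$ to $2^{l+1}$ for each $l$. Every row has at most one nonzero off-diagonal entry, and it lies in $(0,\lambda)$. So all these matrices are positive definite by diagonal dominance.

*Scores.* Write $I(a,b)=\{l:a_l=b_l\}$. The scores
$$S(x_a,x_b)=S(u_a,u_b)=\lambda(1+|I(a,b)|),$$
$$S(w,w)=(r+1)\lambda,\qquad S(x_a,w)=\lambda-5,\qquad S(u_a,w)=0$$
are the same for all the matrices. The only scores that vary are
$$S(x_a,u_b)=S(u_b,x_a)=\sum_{l\in I(a,b)}\omega_{l,a_l}=\sum_{l\in I(a,b)}\omega_{l,b_l}.\tag{4}$$
The sum (4) is even and at most $\sum_l2^{l+1}=\lambda-4$. Equality holds exactly when the matrix is $M_z$ and $a=b=z$. In every other case, (4) is at most $\lambda-6$.

So all scores lie in $\{0,\dots,B\}$, and $\tau_a$ has label $+1$ under $M_a$ and $-1$ under every other matrix. The family is hard.

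*Silence.* Every weight at level $l$ exceeds any sum of one weight from each lower level, because
$$2^{l+1}-2>2^{l+1}-4=\sum_{j=1}^{l-1}2^{j+1}.$$
With $a$ fixed, (4) is a subset sum of the fixed weights $\omega_{1,a_1},\dots,\omega_{r,a_r}$. Two such sums are equal if their index sets are equal. Otherwise, the larger sum is the one containing the largest index at which the sets differ. Their order therefore does not depend on the matrix. By the last expression in (4), the same holds with $b$ fixed.

Now compare $M_z$ with $M_0$ at each anchor other than $x_z$.

- At $x_a$ with $a\ne z$, all $u_b$ rank strictly below $w$, which ranks strictly below all $x_b$. The order within each group, including ties, is the same for both matrices.
- At $u_b$, all $x_a$ and $w$ rank strictly below all $u_c$. The score of $w$ is the empty subset sum. So again the order within each group is the same.
- At $w$, no score changes.

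Hence the family is silent. ∎

**Remark:** All these instances have self-similarity $(r+1)\lambda$. The squared Mahalanobis distance is therefore $2(r+1)\lambda-2S(x,u)$, and the lower bound holds for distances too, with range $2B$.

Moreover, each score is a subset sum of $d^2$ integer weights of size at most $B$. If arbitrary pairs could be compared, the theorem of Cohen-Addad et al. quoted in Section 2.2 would sort all scores on $\mathcal X$ with $O(d^2B\log(dB))$ comparisons. Requiring a common anchor thus has a superpolynomial price.

### 4.3 Dropping Symmetry or Recombination

**Theorem 3.** *For all $K$ and $T$, the worst-case expected cost on problems of length $T$ is at least*
$$\tfrac12\min\{K(2d/B)^{B/8},\lfloor\sqrt T\rfloor\}$$
*for (a) every recombining learner, if the matrices are unconstrained, and (b) every sampling learner, even if the matrices are PSD.*

*Proof.* Let $s=\lfloor B/5\rfloor$, so that $s\ge B/8$ and $4s+1\le B$. Write $f,u,w$ for the last three standard basis vectors. For each $s$-element set $I\subseteq[d-3]$, let
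$$x_I=f+\mathbf 1_I,\qquad \tau_I=(x_I;u,w).$$
The number of these sets is $\binom{d-3}{s}\ge((d-3)/s)^s\ge(2d/B)^{B/8}$.

Take the PSD matrix
$$M_0=(2s-1)(f+w)(f+w)^\top+2ff^\top.$$
It gives $S(x_I,u)=0$, $S(x_I,w)=2s-1$ and $S(x_I,x_{I'})=2s+1$.

(a) For each such set $J$, let $M_J=M_0+2\,\mathbf 1_Ju^\top$. The only scores that change are $S(x_I,u)=2|I\cap J|$. For $I\ne J$, this is at most $2s-2$, so $u$ remains strictly last at anchor $x_I$. For $I=J$ it is $2s$, which flips the label of $\tau_J$. All scores lie in $\{0,\dots,2s+1\}$. The family is hard and silent.

(b) Let $M_J=M_0+2\sum_{i\in J}(e_i+u)(e_i+u)^\top$, which is PSD. Again $S(x_I,u)=2|I\cap J|$ and $S(x_I,w)=2s-1$. All scores lie in $\{0,\dots,4s+1\}$, so the family is hard.

Lemma 2 completes both cases. ∎

The next bound matches Theorem 3 up to the constant in the exponent, and completes Table 1.

**Theorem 4.** *For unconstrained matrices, some sampling learner makes no mistakes and requests at most $2K\binom{d+B+1}{B+1}^2=K(2d/B)^{O(B)}$ labels.*

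*Proof.* For each task, consider the integer matrices that have range $B$ on $\mathcal X_t$ and agree with the labels obtained so far. Request the incoming label if they disagree on it, and otherwise predict their common label. The true matrix is among them, so no mistake occurs.

List in order the requested triplets of one task whose label is $+1$. Let $x_j$ be the anchor of the $j$-th, and let $v_j$ be its first candidate minus its second. Because it was requested, some integer matrix $H_j$ satisfies $x_j^\top H_jv_j<0$, while $x_i^\top H_jv_i\in\{0,\dots,B\}$ for all $i<j$. The polynomial
$$Q_j(x,v)=\prod_{c=0}^B(x^\top H_jv-c)$$
vanishes at $(x_i,v_i)$ for $i<j$, but not for $i=j$. So the $Q_j$ are linearly independent. They have degree at most $B+1$ in each of $x$ and $v$, so there are at most $\binom{d+B+1}{B+1}^2$ of them.

The same argument with $c\in\{-B,\dots,-1\}$ counts the labels $-1$. Finally, $\binom{d+B+1}{B+1}\le(2ed/B)^{B+1}$ and $2d/B\ge2$. ∎

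**Remark:** Closely related tasks do not remove the factor $K$. In every hard problem above, at least $K-1$ tasks are identical, and the last differs in $O(B)$ entries. Every streamed triplet has a score gap of at least $1$, so the true matrices have zero hinge loss. With parameters $b=C=K$, the fully supervised mistake bound of Hao et al. [2017, Theorem 1] is then polynomial in $d$ and independent of $K$ and $T$. On long streams, the cost of active learning nevertheless grows linearly in $K$.

## 5 Conclusion

With polynomially bounded integer scores, symmetric similarities can be learned without mistakes from quasi-polynomially many triplet labels, and polynomially many do not suffice. Without symmetry, or without assembling new triplets, the worst-case cost is exponential. For asymmetric similarities, column queries restore the saving.

These are worst-case results for noise-free labels, and two questions remain open. First, the optimal exponent of $d$ is located only between the orders $\log B$ and $\log^3B$. Second, the upper bound relies on exact ties and integer scores. We do not know whether it extends to real scores when only large-margin triplets must be predicted correctly.

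## References

[Abboud et al., 1999] E. Abboud, N. Agha, N. H. Bshouty, N. Radwan, and F. Saleh. Learning threshold functions with small weights using membership queries. In *COLT*, 1999.

[Alon et al., 1991] N. Alon, L. Babai, and H. Suzuki. Multilinear polynomials and Frankl–Ray-Chaudhuri–Wilson type intersection theorems. *Journal of Combinatorial Theory A*, 58, 1991.

[Bressan et al., 2020] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. arXiv:2006.04675, 2020.

[Cavallanti et al., 2010] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 11, 2010.

[Cesa-Bianchi et al., 2005] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

[Cesa-Bianchi et al., 2006] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 2006.

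[Chechik et al., 2010] G. Chechik, V. Sharma, U. Shalit, and S. Bengio. Large scale online learning of image similarity through ranking. *JMLR*, 11, 2010.

[Cohen-Addad et al., 2025] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[Dasgupta, 2004] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

[Hao et al., 2015] S. Hao, P. Zhao, S. C. H. Hoi, and C. Miao. Learning relative similarity from data streams: Active online learning approaches. In *CIKM*, 2015.

[Hao et al., 2017] S. Hao, P. Zhao, Y. Liu, S. C. H. Hoi, and C. Miao. Online multitask relative similarity learning. In *IJCAI*, 2017.

[Kane et al., 2017] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

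[Kumar and Dasgupta, 2024] A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.

[Parameswaran and Weinberger, 2010] S. Parameswaran and K. Q. Weinberger. Large margin multi-task metric learning. In *NIPS*, 2010.

[Razborov, 1987] A. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41, 1987.
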